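\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Active Defense of a Surface Target by an Equal-Speed Defender: The Value at Every State}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target--attacker--defender (TAD) game with simple motion is considered. The target is bound to a plane, the attacker and the defender fly above it at a common higher speed, and the defender has a positive interception radius. The known solutions consist of straight motions and cover only part of the state space. This article determines the value at every state. Firstly, the value is shown to be the minimum of an explicit convex program in three scalar variables, and each side is given a sampled strategy that secures it within any tolerance. Then, a straight-line solution is proved to give the value if and only if an explicit quadratic is nonnegative over its duration. The test always holds when the target flees from the interception point. It can fail when the target crosses this point, which corrects an earlier theorem. Finally, the game of kind is decided wherever the value differs from the capture radius of the attacker. For every position of the attacker and the defender, the target positions from which the attacker wins are bounded, and the sharp growth exponent of their extent is found. The results also hold for the planar game.
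\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ vehicle} at sea or on flat ground maneuvers in two dimensions, while a missile aimed at it and an interceptor sent against that missile maneuver in three. The vehicle is the target ($T$), the missile is the attacker ($A$), and the interceptor is the defender ($D$). The central quantity of this TAD game is the miss distance that $T$ and $D$ can jointly impose on $A$.

For the simple motion of Isaacs~\cite{isaacs}, two related games are well understood. The planar TAD game with equal speeds of $A$ and $D$ and with point capture was solved by Pachter, Garcia and Casbeer~\cite{pachter2019,garcia2019,garcia2021}, and its optimal paths are straight. For a fixed convex target and defenders no slower than the attacker, the value is the distance from the target to the dominant region of the attacker; see Fu and Liu~\cite{fu} and, for equal speeds and positive radii, Ivanov and Koshkin~\cite{ivanov}. A moving target together with a positive interception radius was studied in the plane by Garcia et al.~\cite{garcia2018} and by Shi et al.~\cite{shi2025,shi2026}, again through straight motions.

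The closest work is that of Zhao, Ji and Zhao~\cite{zhao}, who introduced the game with a surface target. They derived four families of straight-line solutions and checked the Hamilton--Jacobi--Isaacs (HJI) equation under nondegeneracy and sign conditions. Their barrier theorem~\cite[Thm.~4]{zhao} applies on a set $\Omega$ on which these conditions and a monotonicity condition hold, and only while the play remains in $\Omega$. The other states were left open.

The difficulty is that straight motions do not suffice. The states at which the horizontal projections of the three players are collinear form a surface of symmetry. When the interception radius is positive, a straight-line solution can cross this surface before it ends, and the $D$--$T$ team can then secure more than its payoff. Singular behavior on a surface of symmetry is known in other pursuit games~\cite{breakwell,shinar}. To our knowledge, it has not been treated in the TAD game.

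This article keeps the model of~\cite{zhao}: $A$ and $D$ have unit speed, $T$ has speed $\gamma\in(0,1)$, and the radii of $D$ and $A$ are $r>0$ and $R>0$. It makes three contributions.
\begin{enumerate}
\item In contrast to~\cite[Thms.~1--3]{zhao}, the value $V$ is found at every state, without regularity assumptions. It is given by one convex program in three variables (Theorem~\ref{thm:value}).
\item The straight-line solutions that give the value are characterized exactly (Theorem~\ref{thm:straight}). The values in~\cite[Thms.~1 and~2(i)]{zhao} are confirmed, whereas~\cite[Thm.~2(ii)]{zhao} is false without an additional condition (Example~\ref{ex:counter}).
\item The restriction to $\Omega$ is removed from the barrier theorem: $A$ wins if $V<R$, and the team wins if $V>R$ (Theorem~\ref{thm:barrier}). The winning region of $A$ on the target plane was shown in~\cite[Prop.~4]{zhao} to be bounded when $D$ is nearly above or below $A$. It is always bounded, and its largest extent grows as the power $(1+\sqrt{1-\gamma^2})/(1-\sqrt{1-\gamma^2})$ of the $A$--$D$ distance (Proposition~\ref{prop:reach}).
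\end{enumerate}

Section~\ref{sec:form} states the game and introduces the functions from which the value is built. Sections~\ref{sec:degree} and~\ref{sec:kind} treat the games of degree and of kind, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

\subsection{Game Model}

Let $|\cdot|$ be the Euclidean norm, $e_z$ the upward unit vector, $P$ the orthogonal projection onto the surface $\mathcal S=\{z=0\}$, and $u_+=\max\{u,0\}$. The positions satisfy $x_T\in\mathcal S$, $z_A\ge0$ and $z_D\ge0$. The velocities of $A$, $D$ and $T$ are $a$, $b$ and $\gamma c$, where $a$, $b$, $c$ are measurable unit vectors and $c$ is horizontal. The state is $x=(w,\xi)$, with
\begin{equation}
w=x_A-x_D,\qquad \xi=x_T-x_A,\qquad \dot w=a-b,\qquad \dot\xi=\gamma c-a .
\end{equation}
Thus $\xi_z=-z_A$. A state is \emph{admissible} if $z_A,z_D\ge0$ and $|w|>r$. The interception time $t_f\in(0,\infty]$ is the first time at which $|w|=r$.

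A strategy uses sampling instants $0=t_0<t_1<\cdots$ that tend to infinity. At each instant, it chooses an admissible motion up to the next one from the positions observed so far. Its guarantees must hold against every admissible motion of the opponent. Any two strategies generate a unique play.

\begin{problem}[Game of Kind]
Determine which side has a winning strategy. $A$ wins if $|\xi(t)|\le R$ for some $t<t_f$. The team wins if $|\xi(t)|>R$ for all finite $t\le t_f$.
\end{problem}

Since $A$ can always outrun $D$, an endless play without capture is counted for the team, as in~\cite{ivanov}.

\begin{problem}[Game of Degree]
Find the value for the payoffs
\begin{equation}
J_1=\inf_{t\le t_f}|\xi(t)|,\qquad J_2=\limsup_{t\to t_f}|\xi(t)|,
\end{equation}
which $A$ minimizes and the team maximizes. A number $V$ is the value for $J_i$ if, for every $\epsilon>0$, $A$ can guarantee $J_i\le V+\epsilon$ and the team can guarantee $J_i\ge V-\epsilon$.
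\end{problem}

The payoff $J_1$ is the closest approach. For $t_f<\infty$, $J_2$ is the terminal distance used in~\cite{zhao}.

\subsection{Effective Radii}

Let $\beta=\sqrt{1-\gamma^2}$. For $f\ge0$, define
\begin{equation}\label{eq:kg}
k(f)=\frac{\bigl(\sqrt f+\beta\sqrt{f+\gamma}\bigr)^2}{\gamma^2},\qquad
g(f)=\sqrt{fk(f)},\qquad
\Phi(f)=\int_0^f\frac{du}{k(u)-u}.
\end{equation}
Expanding the square shows that $k$ is concave and increasing, that $k(f)-f\ge\beta^2/\gamma$, and that
\begin{equation}\label{eq:kasym}
k(f)-f=\frac{2\beta}{1-\beta}\,f+O(1)\qquad(f\to\infty).
\end{equation}
Hence $g$ and $\Phi$ are increasing bijections of $[0,\infty)$. For $s\ge r$ and $\ell\ge0$, let
\begin{equation}\label{eq:E}
f(s,\ell)=\Phi^{-1}\bigl(\Phi(\ell/r)+\ln(s/r)\bigr),\qquad E(s,\ell)=s\,f(s,\ell).
\end{equation}
Then $\partial_sE=k(E/s)$ and $E(r,\ell)=\ell$. The number $\ell$ will be a horizontal miss distance, and we call $(s,E(s,\ell))$ the effective radii generated by $(r,\ell)$. When no argument is shown, $f$ means $f(s,\ell)$, and $k$ and $g$ are evaluated at this $f$.

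\begin{lemma}\label{lem:E}
The following statements hold.

(i) $\gamma(k+f)=2g+\beta^2$ and $f\le\gamma g<k$, with $f<\gamma g$ if $f>0$. For every real $u$,
\begin{equation}\label{eq:square}
\beta^2u(1+u)-(\gamma u-f)(k-\gamma u)=(u-g)^2 .
\end{equation}

(ii) $E$ is $C^1$, increasing in $s$ and in $\ell$, and concave in $\ell$.

(iii) $s\,\partial_sk>k-\gamma g$ for $s>r$.

(iv) For fixed $\ell$ and large $s$, $g$ lies between two positive multiples of $s^{2\beta/(1-\beta)}$.
\end{lemma}

\begin{IEEEproof}
(i) By \eqref{eq:kg}, $\gamma\sqrt k-\sqrt f=\beta\sqrt{f+\gamma}>0$. The positivity gives the inequalities, and squaring gives the first identity. This identity and $g^2=fk$ give \eqref{eq:square}.

(ii) Only the concavity needs proof. Let $\hat E(s)$ be a convex combination of $E(s,\ell_1)$ and $E(s,\ell_2)$, and let $\hat\ell=\hat E(r)$. Since $k$ is concave, $\hat E'\le k(\hat E/s)$, that is, $\frac{d}{ds}\Phi(\hat E/s)\le1/s$. Integration gives $\hat E(s)\le E(s,\hat\ell)$.

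(iii) For $s>r$ we have $f>0$, and differentiating the first identity gives $k'(f)=(k-\gamma g)/(\gamma g-f)$. Moreover, $s\,\partial_sf=k-f>\gamma g-f$.

(iv) By \eqref{eq:kasym}, $\Phi(f)=\frac{1-\beta}{2\beta}\ln f+O(1)$, and $g/f$ has a positive limit.
\end{IEEEproof}

For $\rho,\ell\ge0$, let $\bar s(\rho,\ell)$ be the least $s\ge r$ at which $g\ge\rho$, that is,
\begin{equation}\label{eq:sbar}
\bar s(\rho,\ell)=r\exp\Bigl[\bigl(\Phi(g^{-1}(\rho))-\Phi(\ell/r)\bigr)_+\Bigr].
\end{equation}
It is nondecreasing and unbounded in $\rho$, nonincreasing in $\ell$, and equal to $r$ at $\rho=0$. For $X,\rho,\ell\ge0$, define
\begin{equation}\label{eq:G}
\varphi(s;X,\rho,\ell)=\frac{\bigl(X+\gamma\rho s-E(s,\ell)\bigr)_+^2}{\beta^2(1+\rho)}+\rho s^2,\qquad
G(X,\rho,\ell)=\max_{r\le s\le\bar s(\rho,\ell)}\varphi(s;X,\rho,\ell).
\end{equation}

\begin{lemma}\label{lem:G}
(i) The maximizer $s^*$ in \eqref{eq:G} is unique. If $X=0$, then $s^*=\bar s$. Also, $s^*=r$ if and only if $\bar s=r$ or $\partial_s\varphi\le0$ at $s=r$.

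(ii) $G$ is convex and $C^1$ on $[0,\infty)^3$, and
\begin{equation}\label{eq:dG}
\partial_XG=2\theta,\qquad \partial_\rho G=(s^*+\gamma\theta)^2-\theta^2,\qquad\text{where}\quad
\theta=\frac{\bigl(X+\gamma\rho s^*-E(s^*,\ell)\bigr)_+}{\beta^2(1+\rho)} .
\end{equation}
\end{lemma}

\begin{IEEEproof}
(i) We may assume $\bar s>r$. On $[r,\bar s]$ we have $g\le\rho$, with equality at $\bar s$, and $\gamma\rho>f(\bar s,\ell)\ge f$ by Lemma~\ref{lem:E}(i). The positive part in \eqref{eq:G} can therefore be dropped, and \eqref{eq:square} gives
\begin{equation}\label{eq:dphi}
\frac{\beta^2(1+\rho)}{2s}\,\partial_s\varphi=(\rho-g)^2-X\,\frac{k-\gamma\rho}{s}.
\end{equation}
By Lemma~\ref{lem:E}(iii), $s\,\partial_sk>k-\gamma\rho$ on $(r,\bar s]$, so $(k-\gamma\rho)/s$ increases. Hence the right-hand side of \eqref{eq:dphi} decreases strictly, and it ends at $-X(k-\gamma g)/\bar s$. This proves (i). It also shows that $s^*<\bar s$ whenever $X>0$ and $\bar s>r$.

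(ii) Write $u=(X,\rho,\ell)$. By uniqueness and the continuity of $\varphi$ and $\bar s$, both $s^*$ and $G$ are continuous. For fixed $s$, $\varphi(s;\cdot)$ is $C^1$. It is also convex, because $E$ is concave in $\ell$ and $(v_1)_+^2/v_2$ is convex for $v_2>0$ and nondecreasing in $v_1$.

Let $u_0$ have $X>0$. Then $s^*(u_0)=r$ or $s^*(u_0)<\bar s$, so $s^*(u_0)$ is allowed in \eqref{eq:G} for all $u$ near $u_0$. Thus $\varphi(s^*(u_0);\cdot)$ is a convex minorant of $G$ near $u_0$ that touches $G$ at $u_0$. This makes $G$ convex on $\{X>0\}$. Indeed, suppose that $G$ exceeds a chord on some segment, and take the first point of maximal excess. The minorant minus the chord is convex and has a local maximum there, so it is locally constant. The maximal excess is then attained earlier, a contradiction.

It follows that $\nabla_u\varphi(s^*(u);u)$ is a subgradient of $G$ when $X>0$. By continuity, convexity and the subgradient inequality extend to $X=0$. A convex function with a continuous selection of subgradients is $C^1$, and \eqref{eq:dG} follows by differentiating $\varphi$.
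\end{IEEEproof}

\begin{remark}
The integral $\Phi$ is elementary. With $q=\sqrt{f/k}$, Lemma~\ref{lem:E}(i) gives $k=\beta^2/(\gamma-2q+\gamma q^2)$, and partial fractions give
\[
\Phi=\frac{1+\beta}{2\beta}\ln\Bigl(1-\frac{\gamma q}{1+\beta}\Bigr)-\frac{1-\beta}{2\beta}\ln\Bigl(1-\frac{\gamma q}{1-\beta}\Bigr)-\frac12\ln(1-q^2).
\]
The maximizer $s^*$ can be found by bisection on \eqref{eq:dphi}.
\end{remark}

\section{Game of Degree}\label{sec:degree}

For $x=(w,\xi)\in\mathbb R^6$ and $\rho,\ell,h\ge0$, let $y=\xi+he_z-\rho w$, $X=|Py|$ and
\begin{equation}\label{eq:L}
L(x;\rho,\ell,h)=G(X,\rho,\ell)+\frac{y_z^2}{1+\rho}-\rho|w|^2 .
\end{equation}
This section proves that the value at an admissible state is
\begin{equation}\label{eq:U}
U(x)=\min\Bigl\{\sqrt{\ell^2+h^2}\ \Bigm|\ \rho,\ell,h\ge0,\ \ L(x;\rho,\ell,h)\le0\Bigr\}.
\end{equation}
The pair $(\ell,h)$ describes the horizontal disk of radius $\ell$ at height $h$ above $T$, toward which $A$ steers. The variable $\rho$ serves $A$ as a countdown.

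\subsection{Value Function}

\begin{lemma}\label{lem:L}
$L$ is jointly continuous in its arguments and in $(\gamma,r)$. For fixed $w$, it is convex in $(\xi,\rho,\ell,h)$. Moreover:

(i) $L\ge\rho\,\bigl(\bar s(\rho,\ell)^2-|w|^2\bigr)$. If $\rho=0$, then $L=\beta^{-2}(|P\xi|-\ell)_+^2+(\xi_z+h)^2$.

(ii) If $L\le0$, then $|\xi|\le\sqrt{\ell^2+h^2}+\bigl(\rho+\sqrt{\rho(1+\rho)}\bigr)|w|$.

(iii) Given $\epsilon>0$, every sufficiently small $\delta>0$ has the following property. If $|w|\ge r+\epsilon$, $|\xi-\xi^0|\le\delta$ and $\xi^0_z\le0$, then $L(x;\delta/|w|,|P\xi^0|,-\xi^0_z)<0$.
\end{lemma}

\begin{IEEEproof}
Continuity follows from \eqref{eq:kg}, \eqref{eq:E}, \eqref{eq:sbar} and \eqref{eq:G}. Convexity holds because $G$ is convex and nondecreasing in $X$, and $y$ is affine. Part (i) is immediate from \eqref{eq:G}.

For (ii), the choice $s=r$ gives $(X-\ell)_+^2+y_z^2\le\rho(1+\rho)|w|^2$. The left-hand side is the squared distance from $y$ to the horizontal disk of radius $\ell$ about the origin, and $\xi=y-he_z+\rho w$.

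For (iii), take $\delta$ so small that $\bar s(\delta/r,0)\le r+\epsilon/2$. For the stated triple and $s\le\bar s$, we have $X\le\ell+2\delta$, $|y_z|\le2\delta$, $\gamma\rho s\le\delta$, $E\ge\ell$ and $\rho(|w|^2-s^2)\ge\delta\epsilon/2$. Hence $L\le13\delta^2/\beta^2-\delta\epsilon/2$, which is negative for small $\delta$.
\end{IEEEproof}

At an admissible state, the triple $(0,|P\xi|,z_A)$ is feasible in \eqref{eq:U}, and part (i) bounds $\rho$ when $\ell$ is bounded. Thus \eqref{eq:U} is a convex program whose minimum is attained.

The function $L$ can have a kink where $X=0$, in which case the horizontal projections of the players are collinear. The next lemma covers this case too. Fix $\ell$ and $h$, let $\rho>0$ and $w\ne0$, write $s=s^*$, and take $\theta$ from \eqref{eq:dG}. Let
\[
\mathcal M=\Bigl\{m\in\mathbb R^3\ \Bigm|\ m_z=\frac{y_z}{1+\rho},\ \ |Pm|\le\theta,\ \ Pm\cdot Py=\theta X\Bigr\}.
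\]
If $X>0$, this is a single point with $|Pm|=\theta$. If $X=0$, it is a horizontal disk of radius $\theta$. For $m\in\mathcal M$,
\begin{equation}\label{eq:Lm}
L=(1+\rho)(\beta^2\theta^2+m_z^2)+\rho(s^2-|w|^2).
\end{equation}
We also set
\begin{gather*}
\lambda=|Pm|,\qquad d=|m+w|,\qquad d_0=\sqrt{(s+\gamma\theta)^2-\theta^2+\lambda^2},\\
\pi(m)=\bigl(-\rho(m+w),\ m,\ \tfrac12(d_0^2-d^2)\bigr),\\
H=\gamma\lambda+\rho d-|m+\rho(m+w)|,\qquad N=\gamma\lambda+\rho d+|m+\rho(m+w)|.
\end{gather*}
Here $H=\min_a\max_{b,c}\,[\,m\cdot\dot\xi-\rho(m+w)\cdot\dot w\,]$ is the Hamiltonian, and $N>0$ because $w\ne0$.

\begin{lemma}\label{lem:H}
(i) The one-sided derivative of $L/2$ with respect to $(w,\xi,\rho)$ in a direction $e$ is $\max_{m\in\mathcal M}\pi(m)\cdot e$. The set $\pi(\mathcal M)$ is compact and convex, and it does not contain $0$.

(ii) For every $m\in\mathcal M$, $d_0$ is real, $d_0>\gamma\lambda$, and
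\begin{equation}\label{eq:key}
-NH\ \ge\ L+\rho\,(d-d_0)(d+d_0-2\gamma\lambda),
\end{equation}
with equality if $\lambda=\theta$.
\end{lemma}

\begin{IEEEproof}
(i) By \eqref{eq:dG} and the chain rule, the derivative is the maximum over $\mathcal M$ of
\[
m\cdot(\dot\xi-\rho\dot w-\dot\rho\,w)-\rho\,w\cdot\dot w+\tfrac12\bigl[(s+\gamma\theta)^2-\theta^2-m_z^2-|w|^2\bigr]\dot\rho ,
\]
which equals $\pi(m)\cdot(\dot w,\dot\xi,\dot\rho)$. As $m_z$ is constant on $\mathcal M$, the map $\pi$ is affine there. Finally, $\pi(m)=0$ would force $m=w=0$.

(ii) For all vectors $m$ and $w$, expanding the squares gives
\begin{equation}\label{eq:alg}
|m+\rho(m+w)|^2-(\gamma\lambda+\rho d)^2=(1+\rho)(\beta^2\lambda^2+m_z^2)+\rho\bigl((d-\gamma\lambda)^2-|w|^2\bigr).
\end{equation}
The left-hand side is $-NH$. If $\lambda=\theta$, then $d_0-\gamma\lambda=s$, and \eqref{eq:Lm} turns \eqref{eq:alg} into \eqref{eq:key} with equality.

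Let $\lambda<\theta$. Then $X=0$, so $s=\bar s$ and $\rho\le g$ by Lemma~\ref{lem:G}(i). Moreover,
\begin{equation}\label{eq:theta0}
\beta^2(1+\rho)\theta=s(\gamma\rho-f)>0 .
\end{equation}
Thus $\beta^2\theta<\gamma s$, and the constant $d_0^2-\lambda^2=s^2+\theta(2\gamma s-\beta^2\theta)$ is positive. In particular, $d_0>\lambda$. Regard $d_0$ as a function of $\lambda$, and put
\[
\psi(\lambda)=\rho(d_0-\gamma\lambda)^2+(1+\rho)\beta^2\lambda^2 .
\]
By \eqref{eq:Lm} and \eqref{eq:alg}, the left-hand side of \eqref{eq:key} minus its right-hand side is $\psi(\lambda)-\psi(\theta)$. The function $\psi$ is convex in $\lambda^2$, since $\lambda d_0$ is the geometric mean of two nonnegative affine functions of $\lambda^2$. By \eqref{eq:theta0} and Lemma~\ref{lem:E}(i),
\[
\tfrac12\psi'(\theta)=s\Bigl(\frac{\rho\theta}{s+\gamma\theta}-f\Bigr)
=\frac{s^2(\rho-g)(\gamma\rho+\gamma g-2f)}{\beta^2(1+\rho)(s+\gamma\theta)}\le0 .
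\]
Hence $\psi(\lambda)\ge\psi(\theta)$.
\end{IEEEproof}

Both strategies use the extremal aiming of Krasovskii and Subbotin~\cite{krasovskii}; see also~\cite{cardaliaguet}. The following form of this known device suffices.

\begin{lemma}[Extremal aiming]\label{lem:aim}
Let $\mathcal C$ be a closed subset of a Euclidean space, and let $\zeta(t)$ be a $C$-Lipschitz path with $C\ge1$ and $\zeta(0)\in\mathcal C$. Let $t_{j+1}-t_j=\delta/(2C(j+1))$, so that $t_j\to\infty$. Let $\bar\zeta_j$ be a point of $\mathcal C$ nearest to $\zeta(t_j)$, and let $p_j=\zeta(t_j)-\bar\zeta_j$.

(i) If $\bar\zeta_j+te\in\mathcal C$ for all small $t>0$, then $p_j\cdot e\le0$.

(ii) If $p_j\cdot\dot\zeta\le0$ almost everywhere on $[t_j,t_{j+1}]$ for each $j<i$, then $\zeta$ stays within $\delta$ of $\mathcal C$ on $[0,t_i]$.
\end{lemma}

\begin{IEEEproof}
Part (i) follows from $|p_j-te|\ge|p_j|$. For (ii), $|\zeta(t)-\bar\zeta_j|^2\le|p_j|^2+C^2(t-t_j)^2$ on $[t_j,t_{j+1}]$, and $C^2\sum_j(t_{j+1}-t_j)^2<\delta^2$.
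\end{IEEEproof}

\begin{proposition}[Strategy of the attacker]\label{prop:A}
Let $x_0$ be admissible and $R>U(x_0)$. Then $A$ has a strategy that achieves $|\xi|\le R$ at a finite time before $t_f$ and maintains it afterward.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Margins.} By Lemma~\ref{lem:L}(iii), some triple has $L<0$ at $x_0$. Mixing it with a minimizer of \eqref{eq:U} gives $(\rho_0,\ell,h)$ with $L<0$ and $R_0=\sqrt{\ell^2+h^2}<R$. Here $\rho_0>0$ by Lemma~\ref{lem:L}(i). The inequality $L<0$ survives an increase of $\gamma$ and $r$ by a small $\epsilon>0$. In the rest of this proof, $\gamma<1$ and $r$ denote the increased parameters, from which $L$ is built. The true parameters are $\gamma-\epsilon$ and $r-\epsilon$.

Choose $\rho_1\in(0,\rho_0)$ and $\delta\in(0,1)$ so small that, with $\eta=\rho_1+\sqrt{\rho_1(1+\rho_1)}$,
\begin{equation}\label{eq:margins}
R_0+5\delta<R,\qquad \frac{2\eta r}{1-\gamma}+5\delta<\epsilon .
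\end{equation}
Let $\mathcal C=\{(w,\xi,\rho)\mid\rho\ge\rho_1,\ L\le0\}$. By Lemma~\ref{lem:L}(i), $|w|\ge r$ on $\mathcal C$. The player $A$ steers a virtual attacker, which may pass below the surface. It also steers a variable $\rho$, with $\rho(0)=\rho_0$ and $\dot\rho=-\omega$. Let $\zeta$ consist of the virtual state and $\rho$, so that $\zeta(0)\in\mathcal C$.

\emph{Step 2: Controls.} At the instant $t_j$, evaluate all quantities at the nearest point $\bar\zeta_j=(w,\xi,\rho)$. If $\rho=\rho_1$, go to Step~4. Otherwise, put $\kappa=\beta\min\{\rho_1/(1+2\rho_1),\epsilon/2\}$. If $p_j=0$, take any horizontal $a$ and $\omega=\kappa/|w|$.

If $p_j\neq0$, then $L=0$. By Lemmas~\ref{lem:H}(i) and~\ref{lem:aim}(i), $p_j\cdot e\le0$ whenever $\pi(m)\cdot e<0$ for all $m\in\mathcal M$. Since $\pi(\mathcal M)$ is compact and convex and omits $0$, separation shows that $p_j$ is a positive multiple of some $\pi(m)$. Take $a$ along $m+\rho(m+w)$, or horizontal if this vector vanishes, and take
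\[
\omega=\frac{2\rho}{N}\quad\text{if }d\le d_0,\qquad
\omega=\min\Bigl\{\frac{2\rho}{N},\frac{\epsilon}{d}\Bigr\}\quad\text{if }d>d_0 .
\]
For all controls of the team, \eqref{eq:key} gives
\begin{align*}
\pi(m)\cdot\dot\zeta&\le H-\epsilon\lambda+\frac\omega2(d^2-d_0^2)\\
&\le\Bigl(\frac\omega2-\frac\rho N\Bigr)(d-d_0)(d+d_0-2\gamma\lambda)+\lambda\bigl(\gamma\omega(d-d_0)-\epsilon\bigr)\le0 .
\end{align*}
In the case $d>d_0$, the last step uses $d_0>\gamma\lambda$.

We next bound $\omega$. Since $N\ge|m|$ and $N\ge\rho d$, we have $|w|\le|m|+d\le N(1+\rho)/\rho$. Since $L=0$, \eqref{eq:Lm} gives $|m|\le|w|/\beta$, and so $d\le2|w|/\beta$ and $N\le(2+4\rho)|w|/\beta$. In all cases, therefore,
\begin{equation}\label{eq:omega}
\frac{\kappa}{|w|}\le\omega\le\frac{2(1+\rho)}{r}.
\end{equation}

\emph{Step 3: The aiming phase.} Use Lemma~\ref{lem:aim} with $C=4+2(2+\rho_0)/r$. By induction, $\zeta$ stays within $\delta$ of $\mathcal C$, and the nearest points have $\rho\le\rho_0+1$, which justifies this $C$. By \eqref{eq:omega}, $\omega\ge\kappa/(|w(0)|+2t+1)$. The integral of this bound diverges, whereas $\rho(t)\ge\rho_1-\delta$. Hence Step~4 is reached in finite time.

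The vertical component of $m+\rho(m+w)$ is $\xi_z+h=h-z_A$, evaluated at the nearest point. So the virtual attacker does not descend in a step that starts below the height $-\delta$. As the steps are shorter than $\delta$, its height is always at least $-2\delta$. The real attacker flies the image of the virtual path under $z\mapsto|z|$. This path is admissible and lies within $4\delta$ of the virtual one. The real $w$ and $\xi$ are thus each within $5\delta$ of those of a point of $\mathcal C$. In particular, $|w|\ge r-5\delta>r-\epsilon$, and no interception occurs in this phase.

\emph{Step 4: The final pursuit.} Let $\bar w$ be the first component of the last nearest point. By Lemma~\ref{lem:L}(ii) and \eqref{eq:margins}, the real state satisfies $|\xi|\le R+\eta|\bar w|$ and $|w|\ge|\bar w|-5\delta$. From now on, $A$ uses steps of length $R/3$. If $|\xi|\ge R/3$, it flies toward the sampled position of $T$. It then stays in $\{z\ge0\}$, and $|\xi(t_j+t)|\le|\xi(t_j)|-(1-\gamma)t$ during the step. If $|\xi|<R/3$, it flies horizontally, and $|\xi|\le R$ during the step.

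Thus $|\xi|\le R$ is reached within the time $\eta|\bar w|/(1-\gamma)$ and is then preserved. Until it is reached, $|\bar w|\ge r$ and \eqref{eq:margins} give
\[
|w|\ge|\bar w|\Bigl(1-\frac{2\eta}{1-\gamma}\Bigr)-5\delta>r-\epsilon ,
\]
so $A$ has not been intercepted.
\end{IEEEproof}

\begin{proposition}[Strategy of the team]\label{prop:D}
Let $x_0$ be admissible and $0<R<U(x_0)$. Then the team has a strategy that keeps $|\xi|>R$ at every finite time $t\le t_f$.
\end{proposition}

\begin{IEEEproof}
\emph{Step 1: Margins.} For $x\in\mathbb R^6$, let
\[
\Xi(x)=\min\bigl\{L(x;\rho,\ell,h)\bigm|\rho,\ell,h\ge0,\ \ \ell^2+h^2\le R^2\bigr\}.
\]
By Lemma~\ref{lem:L}(i), $L\to\infty$ as $\rho\to\infty$, uniformly in these $(\ell,h)$ and locally uniformly in $(x,r)$. Hence $\Xi$ is continuous in $(x,r)$, its minimizers are locally bounded, and limits of minimizers are minimizers. We have $\Xi(x_0)>0$, and this survives a small decrease of $r$. In the rest of this proof, $L$ is built from the decreased $r$, and the true radius is $r+2\epsilon$. Let $\mathcal C=\{\Xi\ge0\}$.

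\emph{Step 2: Controls.} Let $x\in\mathcal C$ and $|w|>r$. We claim that the team has controls $b$, $c$ with the following property. For every $a$, the velocity $(a-b,\gamma c-a)$ is a limit of directions $e$ such that $x+te\in\mathcal C$ for all small $t>0$.

This is clear if $\Xi(x)>0$. Let $\Xi(x)=0$, and take a minimizer $(\rho,\ell,h)$ with the least $\rho$. If $\rho=0$, Lemma~\ref{lem:L}(i) gives $|\xi|\le R$ and $\xi_z\le0$, and then Lemma~\ref{lem:L}(iii) gives $\Xi(x)<0$. Hence $\rho>0$.

The derivatives of $L$ in both directions of $\rho$ are nonnegative. By Lemma~\ref{lem:H}(i), some $m\in\mathcal M$ therefore has $d=d_0$. If $\lambda<\theta$, add to $m$ a horizontal vector orthogonal to $Pw$ until $\lambda=\theta$; this does not change $d_0^2-d^2$. We obtain $m\in\mathcal M$ with $\lambda=\theta$ and $d=d_0=s+\gamma\theta>0$. By Lemma~\ref{lem:H}(ii), $H=0$.

Let tildes mark another state and another triple allowed in $\Xi$. Apply the tangent-plane inequalities of the convex functions $G$ and $y_z^2/(1+\rho)$, and use $\theta(\tilde X-X)\ge Pm\cdot P(\tilde y-y)$. Since $L=0$,
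\begin{align*}
\tilde L&\ge2m\cdot(\tilde y-y)+(d^2-|m|^2)(\tilde\rho-\rho)+\partial_\ell G\,(\tilde\ell-\ell)-\tilde\rho|\tilde w|^2+\rho|w|^2\\
&=2m\cdot(\tilde\xi-\xi)-\tilde\rho\bigl(|m+\tilde w|^2-d^2\bigr)+\bigl[\partial_\ell G\,(\tilde\ell-\ell)+2m_z(\tilde h-h)\bigr].
\end{align*}
The last bracket is nonnegative, because $(\ell,h)$ minimizes $L$ over a convex set. Hence
\begin{equation}\label{eq:minorant}
\tilde L\ge2m\cdot(\tilde\xi-\xi)-\tilde\rho\bigl(|m+\tilde w|^2-d^2\bigr).
\end{equation}

Take $b=(m+w)/d$, and take $c$ with $m\cdot c=\lambda$. For every $a$, the velocity $(\dot w,\dot\xi)$ satisfies
\[
-(m+w)\cdot\dot w\ge0,\qquad m\cdot\dot\xi-\rho(m+w)\cdot\dot w\ge H=0 .
\]
Subtracting an arbitrarily small positive multiple of $m+w$ from $\dot w$ gives a direction $e$ for which both inequalities are strict. As $t\downarrow0$, the minimizers at $x+te$ are bounded, and they have $\tilde\rho\ge\rho-o(1)$ by the choice of $\rho$. Then \eqref{eq:minorant} gives $\Xi(x+te)>0$ for small $t>0$. This proves the claim.

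\emph{Step 3: The strategy.} Take $\delta\le\epsilon$ as in Lemma~\ref{lem:L}(iii). The team steers $T$ and a virtual defender by the controls of Step~2, computed at a point of $\mathcal C$ nearest to the virtual state. The instants are those of Lemma~\ref{lem:aim} with $C=4$. The real defender flies the image of the virtual path under $z\mapsto|z|$, which is at least as close to $A$.

Up to $t_f$, the virtual state therefore has $|w|\ge r+2\epsilon$. By induction and Lemma~\ref{lem:aim}, it stays within $\delta$ of $\mathcal C$, and its nearest points have $|w|\ge r+\epsilon$, so Step~2 continues to apply. Suppose that $|\xi(t)|\le R$ for some $t\le t_f$. Lemma~\ref{lem:L}(iii) with $\xi^0=\xi(t)$ then gives $\Xi<0$ at a nearest point of $\mathcal C$, a contradiction.
\end{IEEEproof}

\begin{theorem}[Value]\label{thm:value}
Let $A$ and $D$ have unit speed, and let $\gamma\in(0,1)$ and $r>0$. At every admissible state, the game of degree has the same value for $J_1$ and $J_2$. This value is $V(x)=U(x)$, the minimum of the convex program \eqref{eq:U}.
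\end{theorem}

\begin{IEEEproof}
In every play, $0\le J_1\le J_2$. Proposition~\ref{prop:A} guarantees $J_2\le R$ for each $R>U$. Proposition~\ref{prop:D} guarantees $J_1\ge R$ for each $R\in(0,U)$.
\end{IEEEproof}

\begin{remark}
All proofs remain valid when the vertical coordinates are deleted and $h=0$. Thus \eqref{eq:U}, with $h=y_z=0$, is also the value of the planar TAD game with equal speeds of $A$ and $D$ and with $r>0$. The results below apply to that game as well.
\end{remark}

\subsection{Straight-Line Solutions}

\begin{definition}\label{def:ext}
A \emph{straight extremal} from an admissible state consists of constant controls $a$, $b$, $c$ and numbers $\tau,\ell,\nu>0$, $h\ge0$ and $n_z$ such that
\begin{equation}\label{eq:ext}
w+\tau(a-b)=rb,\qquad \xi+\tau(\gamma c-a)=\ell c-he_z,\qquad (\nu+\gamma)a=\nu b+c+n_ze_z ,
\end{equation}
where $n_z=-h/\ell$ if $h>0$, and $n_z\ge0$ if $h=0$. Its duration is $\tau$, and its payoff is $W=\sqrt{\ell^2+h^2}$.
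\end{definition}

The solutions of~\cite[Thms.~1--3]{zhao} are straight extremals. In the notation used there, $\tau=d_A$, $h=z^*$ and $\nu=\mu W/\ell$, and the last equation of \eqref{eq:ext} is the stationarity condition. The evasions have $\ell=\gamma\tau+d_T$, and the crossings have $\ell=\gamma\tau-d_T$, where $d_T$ is the horizontal distance from $T$ to the interception point.

\begin{theorem}[Optimality of straight extremals]\label{thm:straight}
Every straight extremal satisfies $V(x)\ge W$. Equality holds if and only if
\begin{equation}\label{eq:Delta}
\Delta(t)=(\ell-\gamma t)\bigl(r(\nu+\gamma)+\gamma t\bigr)+t(r+t)\ \ge\ 0\qquad\text{for all }t\in[0,\tau].
\end{equation}
\end{theorem}

\begin{IEEEproof}
In this proof, put
\[
\theta=\frac{\tau}{\nu+\gamma},\qquad m=\theta(c+n_ze_z),\qquad \rho=\frac{\nu\theta}{r+\gamma\theta},\qquad \sigma^2=\beta^2\theta^2+m_z^2>0 .
\]
By \eqref{eq:ext}, $m+w=(r+\gamma\theta)b$ and $m+\rho(m+w)=\tau a$. Also, $\tau=\gamma\theta+\rho(r+\gamma\theta)$. Hence \eqref{eq:alg} gives
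\begin{equation}\label{eq:sigma}
(1+\rho)\sigma^2+\rho(r^2-|w|^2)=0 .
\end{equation}
For the triple $(\rho,\ell,h)$, we find $y=(\ell-\gamma\tau)c+(1+\rho)m$. Thus $y_z=(1+\rho)m_z$ and $Py=\chi c$, where
\begin{equation}\label{eq:chi}
\chi=\ell-\gamma\rho r+\beta^2(1+\rho)\theta=\frac{\Delta(\tau)}{r(\nu+\gamma)+\gamma\tau}.
\end{equation}

Consider any triple $(\tilde\rho,\tilde\ell,\tilde h)$ at the same state. Bound $G$ below by $\varphi$ at $s=r$, complete the two squares, and use $\tilde X\ge c\cdot\tilde y$. This gives
\[
\tilde L\ge2m\cdot\tilde y+2\theta(\gamma\tilde\rho r-\tilde\ell)-(1+\tilde\rho)\sigma^2+\tilde\rho(r^2-|w|^2).
\]
The right-hand side is affine in the triple. Its coefficient of $\tilde\rho$ is $(r+\gamma\theta)^2-|m+w|^2=0$, and it vanishes at $(\rho,\ell,h)$ by \eqref{eq:sigma} and \eqref{eq:chi}. Therefore
\[
\tilde L\ge2\theta\bigl[n_z(\tilde h-h)-(\tilde\ell-\ell)\bigr]\ge\frac{2\theta}{\ell}\bigl(W^2-\ell\tilde\ell-h\tilde h\bigr).
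\]
The Cauchy--Schwarz inequality and Theorem~\ref{thm:value} now give $V\ge W$.

If $V=W$, an optimal triple has $(\tilde\ell,\tilde h)=(\ell,h)$ and $\tilde L=0$, and every inequality above is an equality. Equality in the completed squares shows that $\tilde\rho$ also satisfies \eqref{eq:sigma}, so $\tilde\rho=\rho$. The other equalities give
\begin{equation}\label{eq:cond}
\chi\ge0\qquad\text{and}\qquad s^*(\chi,\rho,\ell)=r .
\end{equation}
Conversely, \eqref{eq:cond}, \eqref{eq:chi} and \eqref{eq:sigma} give $L(x;\rho,\ell,h)=0$, and hence $V=W$.

It remains to identify \eqref{eq:cond} with \eqref{eq:Delta}. Evaluate $k$ and $g$ at $f=\ell/r>0$. By \eqref{eq:square}, the convex quadratic
\[
Z(u)=\beta^2u(1+u)-(\gamma u-f)(\nu-\gamma u)=(u-g)^2-(\nu-k)(\gamma u-f)
\]
has the two forms shown. Since $\rho r=\theta(\nu-\gamma\rho)$, \eqref{eq:chi} reads $\chi=rZ(\rho)/(\nu-\gamma\rho)$. The same algebra, with $t$ in place of $\tau$, shows that $\Delta(t)$ has the sign of $Z(u)$ at $u=\nu t/(r(\nu+\gamma)+\gamma t)<\nu/\gamma$. So \eqref{eq:Delta} means that $Z\ge0$ on $[0,\rho]$.

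If $\chi\ge0$, then $\partial_s\varphi=2\rho r-2\theta(k-\gamma\rho)=2\theta(\nu-k)$ at $s=r$. By Lemma~\ref{lem:G}(i), \eqref{eq:cond} means that $Z(\rho)\ge0$ and that $\rho\le g$ or $\nu\le k$.

If $\nu\le k$, both conditions hold: the first form of $Z$ is nonnegative for $\gamma u\le f$, and the second for $\gamma u\ge f$. If $\nu>k$, then $Z(g)<0$ by Lemma~\ref{lem:E}(i). By convexity, $Z\ge0$ on $[0,\rho]$ then holds exactly when $Z(\rho)\ge0$ and $\rho\le g$.
\end{IEEEproof}

\begin{corollary}
A straight extremal gives the value if $\ell\ge\gamma\tau$, which includes every evasion. It also gives the value if $\nu\le k(\ell/r)$.
\end{corollary}

\begin{IEEEproof}
In the first case, both terms of \eqref{eq:Delta} are nonnegative. The second case was treated at the end of the preceding proof.
\end{IEEEproof}

\begin{example}\label{ex:counter}
Let $\gamma=2/3$, $r=6$, $x_A=(0,0,0)$, $x_D=(0,-8,0)$ and $x_T=(2,20,0)$. Then \eqref{eq:ext} holds with
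\[
a=\tfrac1{29}(21,20,0),\quad b=\tfrac15(3,4,0),\quad c=(1,0,0),\quad \tau=29,\quad \nu=\tfrac{25}6,\quad \ell=\tfrac13,\quad h=n_z=0 .
\]
This is a crossing on the surface through $p^*=(21,20,0)$, with $W=1/3$.

Besides the stationarity condition,~\cite[Thm.~2(ii)]{zhao} has three hypotheses, and all of them hold. First, $|x_T-x_A|=\sqrt{404}<\sqrt{788}-6=|x_T-x_D|-r$. For the other two, let $p=(p_1,p_2,p_3)$ lie on the interception surface $|p-x_D|=|p|+6$, and let $t=|p|$. Then $p_2=(3t-7)/4$, so
\[
|p-(0,20,0)|^2=(t-15)^2+245,\qquad p_1^2+p_3^2=\Bigl(\frac{2t+5}3\Bigr)^2-\frac{(t-29)^2}{144}.
\]
By the first identity, the crossing payoff $\gamma t-|p-x_T|$ for $p\in\mathcal S$ is at most $2t/3+2-\sqrt{(t-15)^2+245}$. This bound has the nondegenerate maximum $1/3$ at $t=29$, and $t$ is a local coordinate on the trace of the interception surface. Hence $p^*$ is a nondegenerate maximizer of the crossing payoff. By the second identity, $p$ is at distance at least $1/3$ from $x_T+\gamma tc$. Hence $p^*$ is a best interception point for $A$ against the heading $c$.

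The cited theorem thus asserts that $V=1/3$. However, $9\Delta(t)=5t^2-118t+87$ is negative at $t=1$, so $V>1/3$ by Theorem~\ref{thm:straight}. An approximate evaluation of \eqref{eq:U} gives $V\approx0.87$, with $\rho\approx2.47$ and $s^*\approx6.6$.
\end{example}

\begin{remark}
By \eqref{eq:chi}, the horizontal projections of the players are collinear when the remaining time is a zero of $\Delta$. A check of the HJI equation near the initial state does not detect this later event. The borderline $\nu=k(\ell/r)$, at which $\Delta$ has a double zero, is the origin of \eqref{eq:kg} and \eqref{eq:E}. Such a tangency suggests a focal surface like that of~\cite{shinar}. The proofs do not use this interpretation.
\end{remark}

\section{Game of Kind}\label{sec:kind}

\subsection{Barrier}

\begin{theorem}[Barrier]\label{thm:barrier}
Under the assumptions of Theorem~\ref{thm:value}, let $R>0$ and let $x$ be any admissible state.

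(i) If $V(x)<R$, then $A$ has a winning strategy.

(ii) If $V(x)>R$, then the team has a winning strategy.

(iii) For fixed $x_A$ and $x_D$, $V$ is a convex function of $x_T\in\mathcal S$. If $\{x_T\mid V<R\}$ is nonempty, its boundary in $\mathcal S$ is exactly $\{x_T\mid V=R\}$.
\end{theorem}

\begin{IEEEproof}
Parts (i) and (ii) are Propositions~\ref{prop:A} and~\ref{prop:D}. By Lemma~\ref{lem:L}, the constraint in \eqref{eq:U} is jointly convex in $(x_T,\rho,\ell,h)$, so $V$ is convex in $x_T$. Being finite, it is also continuous in $x_T$. Along a segment from a point with $V=R$ to a point with $V<R$, convexity gives $V<R$ except at the first point. This proves (iii).
\end{IEEEproof}

\subsection{Winning Regions}

\begin{proposition}\label{prop:reach}
Fix $\gamma\in(0,1)$ and $r,R>0$.

(i) Every admissible state with $V\le R$ satisfies
\begin{equation}\label{eq:reach}
|x_T-x_A|\le R+|w|\,\bigl[1+2g\bigl(f(|w|,R)\bigr)\bigr].
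\end{equation}
Hence $\{x_T\mid V\le R\}$ is compact and convex for all $x_A$ and $x_D$. The bound is $O(|w|^{(1+\beta)/(1-\beta)})$ as $|w|\to\infty$.

(ii) The exponent is sharp. There is a constant $C_0>0$ such that, for $z_A=z_D=0$ and all large $|w|$, some $x_T$ has $V=0$ and $|x_T-x_A|\ge C_0|w|^{(1+\beta)/(1-\beta)}$.
\end{proposition}

\begin{IEEEproof}
(i) Take a minimizer of \eqref{eq:U}, so that $\ell\le R$. If $\rho>0$, Lemma~\ref{lem:L}(i) gives $\bar s(\rho,\ell)\le|w|$. In all cases, therefore, $\rho\le g(f(|w|,R))$. Lemma~\ref{lem:L}(ii) gives \eqref{eq:reach}, and Lemma~\ref{lem:E}(iv) gives its order.

(ii) Let $\beta|w|>r$, $\rho=g(f(\beta|w|,0))$, $\xi=\rho w$ and $\ell=h=0$. Then $y=0$ and $\bar s=\beta|w|$, so
\[
G\le\frac{\gamma^2\rho^2\bar s^2}{\beta^2(1+\rho)}+\rho\bar s^2\le\frac{\rho\bar s^2}{\beta^2}=\rho|w|^2 .
\]
Hence $V=0$. By Lemma~\ref{lem:E}(iv), $|\xi|=\rho|w|$ has the stated order.
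\end{IEEEproof}

\begin{remark}
The bound \eqref{eq:reach} depends on the ability of $T$ to turn. Let $z_A=z_D=0$ and $\beta|w(0)|>r$, and place $T$ anywhere on the ray from $A$ directed away from $D$. Against any constant heading of $T$, the collision course $a$ satisfies $a\cdot w(0)\ge\beta|w(0)|>r$. Since $a\cdot w$ cannot decrease along this course, $A$ meets $T$ without being intercepted. Yet $V\to\infty$ along the ray, by Proposition~\ref{prop:reach}(i). A target that keeps a constant heading can therefore lose an arbitrarily large miss distance. In particular, the winning region of $A$ is bounded in the planar game with $r>0$ too, although it is described as unbounded in~\cite[Sec.~IV-B]{zhao}.
\end{remark}

\section{Conclusion}\label{sec:concl}

For an attacker and a defender of equal speed, a slower surface target and a positive interception radius, the value of the TAD game has been obtained at every admissible state as the minimum of a convex program in three variables. A quadratic test decides when a straight-line solution gives this value. The level set $V=R$ separates the winning regions throughout the state space, and the winning region of the attacker on the target plane is always bounded.

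The strategies given here secure the value within any tolerance. The existence of exactly optimal strategies, the shape of the optimal paths when \eqref{eq:Delta} fails, and the outcome on the set $V=R$ itself are not settled here. Unequal speeds of the attacker and the defender, and teams with several defenders, are not treated.

\end{document}
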